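# On the rate at which moving-average models with feedback forget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autocorrelations of a threshold moving-average model are known to decay at least exponentially. We ask what the true rate of forgetting is. If one regime is invertible, the probability that the initial regime still matters after $k$ rounds of feedback has logarithm of order $-k$, $-k\log k$ or $-k^2$, and we determine from the coefficients which order occurs. In the last case the probability is $\theta^{k^2/2+o(k^2)}$, where $\theta$ is a joint spectral radius. All three rates occur for the autocorrelations of the first-order model.

*Keywords:* ACF; feedback; joint spectral radius; memory; mixing; persistence; thresholds

## 1. Introduction

A moving average of finite order, as in Slutsky [23], forgets a shock after a fixed number of steps. This is no longer so when its coefficients are switched by its own past output. The simplest such model is the threshold moving-average (TMA) model, which is built on the threshold principle of Tong [24].

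Liu and Susko [18] proved that the TMA model has a stationary solution, and Ling *et al.* [17] studied its ergodicity and invertibility in the first-order case. Invertibility was examined further by Chan and Tong [7], and inference by De Gooijer [8] and Li *et al.* [14]. Li, Ling and Tong [15] found the stationary solution in closed form for every order and delay. They showed that its autocorrelation function (ACF) need not cut off, but is always $O(\rho^k)$ for some $\rho<1$. Li [13] treated several regimes, and Chan and Goracci [6] obtained geometric ergodicity for first-order threshold ARMA models.

These results bound the memory from above. To our knowledge, the true rate of decay has been found only in examples whose delay exceeds their order [15]. This leaves a natural question. Once feedback has destroyed the cut-off, must the memory be exponential?

We show that it need not be. The initial regime is remembered only while the two regimes place the output on opposite sides of the threshold. If the regimes have a common equilibrium at the threshold, this forces the noise itself to obey a switched linear recursion. When that recursion is stable, the noise has to shrink geometrically, and doing so for $k$ steps has probability about $\exp(-ck^2)$. This happens in very ordinary models, such as those with unit delay, no drift, threshold zero and small coefficients.

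We classify the rate of forgetting for all orders and delays when one regime is invertible. For Gaussian noise and unit delay, we give conditions under which the mixing coefficients have the same logarithmic order. For the first-order model with no drift, threshold zero and symmetric noise, we find the rate of the ACF for every pair of coefficients.

The nearest results that we know concern persistence. Aurzada *et al.* [2] proved that the probability that a single moving average stays positive decays faster than exponentially exactly when its coefficients sum to zero. The factorial rate in the first-order case appears in Majumdar and Dhar [19]. The orders $k$, $k\log k$ and $k^2$ also occur for the persistence of general stationary Gaussian sequences [9, 12]. Our event involves two moving averages, and its probability is governed by the joint spectral radius of Rota and Strang [21]. That quantity is familiar from stability conditions for nonlinear autoregressions [16].

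Section 2 treats the rate of forgetting, and Section 3 the ACF and the mixing coefficients. Section 4 lists what remains open. The Appendix contains the proofs.

## 2. The rate of forgetting of TMA($q$) models

Let $L$ be the backshift operator, $\phi(z)=1+\sum_{i=1}^q\phi_iz^i$ and $\psi(z)=1+\sum_{i=1}^q\psi_iz^i$. The TMA($q$) model with delay $d\ge1$ is
$$
y_n=\begin{cases} b_n=\mu_1+\phi(L)e_n, & \text{if } y_{n-d}\le r,\\ a_n=\mu_2+\psi(L)e_n, & \text{if } y_{n-d}>r.\end{cases}\tag{2.1}
$$
We assume throughout that $(\mu_1,\phi)\ne(\mu_2,\psi)$, that the $e_n$ are i.i.d. with a bounded, continuous and strictly positive density $g$, and that $\mathbb E\exp(|e_1|^\epsilon)<\infty$ for some $\epsilon>0$. Positive constants $c,C$ do not depend on $k$ and may change from line to line. The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants for large $k$.

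Following [15], put
$$
I_n=\mathbf 1(y_n\le r),\qquad U_n=\mathbf 1(a_n\le r),\qquad W_n=\mathbf 1(b_n\le r)-\mathbf 1(a_n\le r),
$$
so that $I_n=U_n+W_nI_{n-d}$. By Theorem 2.1 of [15], iterating this identity gives the unique stationary solution, and $y_n$ is a function of $e_n,e_{n-1},\dots$. We study
$$
p_k=\mathbb P(W_dW_{2d}\cdots W_{kd}\ne0).\tag{2.2}
$$
This is the probability that two copies of the model, driven by the same noise and on opposite sides of the threshold at time $0$, are still on opposite sides at time $kd$.

Call a periodic real sequence $\{x_n\}$ a *separating cycle* if
$$
(\mu_1+\phi(L)x_n-r)(\mu_2+\psi(L)x_n-r)<0\qquad\text{for all } n\in d\mathbb Z .
$$
The first theorem holds for all coefficients. It excludes every rate between the exponential and the factorial.

**Theorem 2.1.** *If model (2.1) has a separating cycle, then $\log p_k\asymp-k$. If it has none, then $p_k\le1/(\lfloor k/m\rfloor+1)!$, where $m=\lceil q/d\rceil$.*

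To make the alternative explicit, we introduce two conditions:
$$
(r-\mu_1)\psi(1)=(r-\mu_2)\phi(1),\tag{2.3}
$$
$$
\phi(z)/\psi(z)\ \text{ is a rational function of } z^d.\tag{2.4}
$$
The first holds if $\mu_1=\mu_2=r$, and the second holds if $d=1$. Under (2.4) we can write
$$
\phi(z)=\kappa(z)\bar\phi(z^d),\qquad\psi(z)=\kappa(z)\bar\psi(z^d),
$$
where $\kappa,\bar\phi,\bar\psi$ are polynomials with constant term 1, and $\bar\phi,\bar\psi$ are coprime.

If $\phi\ne\psi$, let $s\ge1$ be the larger of the degrees of $\bar\phi$ and $\bar\psi$. Let $\Phi$ and $\Psi$ be the $s\times s$ companion matrices with first rows $-(\bar\phi_1,\dots,\bar\phi_s)$ and $-(\bar\psi_1,\dots,\bar\psi_s)$. Their joint spectral radius is
$$
\theta=\lim_{n\to\infty}\Pi_n^{1/n},\qquad \Pi_n=\max\{\|M_n\cdots M_1\|:M_i\in\{\Phi,\Psi\}\}.
$$
One of the two matrices is nonsingular, so $\theta>0$.

**Theorem 2.2.** *Suppose that, for some $t\in[0,1]$, the polynomial $t\phi+(1-t)\psi$ has no zero in $|z|\le1$.*

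*(i) If (2.3) or (2.4) fails, or if both hold and $\theta>1$, then $\log p_k\asymp-k$.*

*(ii) If both hold and $\theta=1$, then $\log p_k\asymp-k\log k$.*

*(iii) If both hold and $\theta<1$, then*
$$
\log p_k=\tfrac12k^2\log\theta+O(k\log k).
$$

The hypothesis is met as soon as one regime is invertible. Together with (2.3) it forces $\phi\ne\psi$, so the three cases are exhaustive.

**Example 2.1.** Let $d=1$, $\mu_1=\mu_2=r=0$ and
$$
\phi(z)=1+az+\tfrac12z^2,\qquad\psi(z)=1-az+\tfrac12z^2,\qquad0<a<\sqrt2 .
$$
Both regimes are invertible, and both companion matrices have spectral radius $1/\sqrt2$ for every such $a$. In the recursion $\xi_n=\pm a\xi_{n-1}-\frac12\xi_{n-2}$, the sign can always be chosen so that the two terms reinforce each other. Hence $\theta=(a+\sqrt{a^2+2})/2$. The order of $\log p_k$ is therefore $-k^2$ for $a<1/2$, $-k\log k$ for $a=1/2$, and $-k$ for $a>1/2$. In the last case $1,1,-1,-1,\dots$ is a separating cycle.

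## 3. The ACF and mixing coefficients of TMA($q$) models

Let $\gamma_k$ and $\rho_k$ be the autocovariances and autocorrelations of the stationary solution. Its strong mixing coefficients are
$$
\alpha(k)=\sup\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|:E\in\sigma(y_n,n\le0),\ F\in\sigma(y_n,n\ge k)\}.
$$
They dominate the difference between joint and product distribution functions considered in [15]. The next result therefore sharpens both Theorems 3.1 and 3.2 of that paper.

**Theorem 3.1.** *Let $k>q+d$ and $l=\lfloor(k-q-1)/d\rfloor$. Then $\alpha(k)\le d\,p_l$ and $|\rho_k|\le k^Cp_l^{1-1/k}$. In particular, in case (iii) of Theorem 2.2,*
$$
\alpha(k)+|\rho_k|\le\exp\Big\{\frac{k^2}{2d^2}\log\theta+Ck\log k\Big\}.
$$

Lower bounds are harder, because $W_n$ takes both signs and different paths can cancel. The following theorem gives conditions under which cancellation does not change the order.

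**Theorem 3.2.** *Let $d=1$, let $(\phi_q,\psi_q)\ne(0,0)$, and let $e_n$ be standard normal. Suppose that the $q\times q$ companion matrices of $\phi$ and $\psi$ have joint spectral radius less than 1.*

*(i) If (2.3) fails, then $\log\alpha(k)\asymp-k$.*

*(ii) If (2.3) holds and $|\phi_q|\ne|\psi_q|$, then $\log\alpha(k)\asymp-k^2$.*

The hypothesis on the matrices holds, for instance, if $\sum|\phi_i|<1$ and $\sum|\psi_i|<1$. Part (i) rests on an identity. The operator $K$ that propagates the effect of the initial regime satisfies
$$
\operatorname{tr}K=G\Big(\frac{r-\mu_1}{\phi(1)}\Big)-G\Big(\frac{r-\mu_2}{\psi(1)}\Big),\tag{3.1}
$$
where $G$ is the distribution function of $e_1$. Without moving-average terms, the right-hand side reduces to the decay rate $\beta$ in Example 3.1 of [15].

We now turn to the ACF of the first-order model
$$
y_n=\begin{cases}e_n+\phi e_{n-1},&\text{if }y_{n-1}\le0,\\ e_n+\psi e_{n-1},&\text{if }y_{n-1}>0,\end{cases}\tag{3.2}
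$$
in which $\phi$ and $\psi$ denote real numbers. Here $\theta=\max(|\phi|,|\psi|)$, and we put $\vartheta=\min(|\phi|,|\psi|)$. No invertibility is assumed.

**Theorem 3.3.** *Consider model (3.2) with $g$ symmetric. If $|\phi|=|\psi|$, then $\rho_k=0$ for all $k\ge2$. Otherwise $\rho_k\ne0$ for every even $k$, and the following hold as $k\to\infty$ through even values.*

*(i) If $1$ or $-1$ lies strictly between $\phi$ and $\psi$, then $\log|\rho_k|\asymp-k$.*

*(ii) If $\theta=1$, or if $\vartheta=1$ and $\phi\psi>0$, then $\log|\rho_k|=-k\log k+O(k)$.*

*(iii) If $\theta<1$, then $\log|\rho_k|=\frac12k^2\log\theta+O(k\log k)$. If $\vartheta>1$ and $\phi\psi>0$, the same holds with $1/\vartheta$ in place of $\theta$.*

*The upper bounds also hold for odd $k$.*

These cases cover all pairs $(\phi,\psi)$. For Gaussian noise and invertible regimes, there is an explicit equivalent along all lags. Replacing $(y,e)$ by $(-y,-e)$ interchanges $\phi$ and $\psi$, so it is enough to treat $|\psi|<|\phi|$.

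**Theorem 3.4.** *Consider model (3.2) with standard normal noise and $|\psi|<|\phi|<1$. As $k\to\infty$,*
$$
\gamma_k\sim\sqrt\pi\,(1-\phi^2)\prod_{j=1}^\infty\frac{1-(\psi/\phi)^j}{1-\phi^{2j}}\cdot\Big(\frac{1-\phi^2}{4\pi}\Big)^{k/2}\frac{(-1)^{k(k-1)/2}\,\phi^{k(k+1)/2}}{\Gamma((k+1)/2)} .
$$

**Example 3.1.** Let $0\le\psi<\phi<1$ in (3.2), with Gaussian noise. Neither regime has a negative autocorrelation, yet the signs of $\rho_k$ eventually repeat the pattern $+,-,-,+$. By Theorem 3.2, $\log\alpha(k)\asymp-k^2$. Moving the threshold to any $r\ne0$ changes this order to $-k$.

**Example 3.2.** Example 3.3 of [15], which mimics long memory, has $d=1$, $(\mu_1,\mu_2)=(5,-3)$, $(\phi_1,\psi_1)=(0.2,0.8)$, $r=0.5$ and Gaussian noise. The trace (3.1) is about $-0.974$. With the other parameters fixed, the mixing rate is exactly exponential for every threshold except $r=21$, where $\log\alpha(k)\asymp-k^2$.

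**Example 3.3.** Let $\psi=-\phi$ in (3.2), with $g$ symmetric. The operator of Section A.5 is then $Kf(x)=\int_{\phi x}^{-\phi x}f(t)g(t)\,dt$. It produces odd functions and annihilates them, so $K^2=0$ and $\alpha(k)=0$ for $k\ge4$. Thus the condition $|\phi_q|\ne|\psi_q|$ cannot simply be dropped from Theorem 3.2(ii).

## 4. Concluding remarks

Between the cut-off of a linear moving average and the exponential decay of an autoregression, feedback creates two further kinds of memory. Which kind occurs depends on the position of the threshold and on the stability of the two inverse filters under arbitrary switching.

Some questions remain. For $q\ge2$, our lower bounds concern $p_k$ and $\alpha(k)$, not the ACF. We do not know whether the constant in Theorem 3.2(ii) is always $\frac12\log\theta$. Finally, when $q\ge2$ and no mixture of the regimes is invertible, we have only the alternative of Theorem 2.1.

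## Appendix: Proofs of theorems

We write $\mathcal F_n=\sigma(e_j,j\le n)$. The moment assumption gives $(\mathbb E|e_1|^k)^{1/k}\le k^C$ for $k\ge2$.

### A.1. Proof of Theorem 2.1

Almost surely, $W_n\ne0$ if and only if $(a_n-r)(b_n-r)<0$. This event has probability $\delta<1$. The variables $W_{j(m+1)d}$ are independent, so $p_k\le\delta^{\lfloor k/(m+1)\rfloor}$, as in [15].

If $x$ is a separating cycle, its defining inequalities survive uniform perturbations of some size $\epsilon>0$. Hence
$$
p_k\ge\mathbb P(|e_n-x_n|<\epsilon,\ 1-q\le n\le kd)\ge c^k .
$$

Suppose that there is no separating cycle. We use symmetrization, a standard device for sliding-window processes (cf. [1]). Let $Y_i=(e_{(i-1)md+1},\dots,e_{imd})$. Since $md\ge q$, the $m$ inequalities $(a_n-r)(b_n-r)<0$ at the multiples of $d$ in block $i$ involve only $Y_{i-1}$ and $Y_i$. Write $Y_{i-1}\to Y_i$ when they all hold.

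This defines a directed graph on $\mathbb R^{md}$. It has no directed cycle, because one would yield a separating cycle. Consequently, at most one ordering of a finite set of vertices is a directed path. By exchangeability,
$$
\mathbb P(Y_0\to Y_1\to\cdots\to Y_l)\le1/(l+1)!.
$$
Taking $l=\lfloor k/m\rfloor$ gives the bound. ∎

### A.2. Three lemmas on a switched recursion

In this subsection (2.4) holds and $\phi\ne\psi$. Put $A=(\bar\phi+\bar\psi)/2$ and $B=(\bar\phi-\bar\psi)/2$. These polynomials are coprime, with $A(0)=1$ and $B(0)=0$. For a real sequence $\xi$, write
$$
w_n=A(L)\xi_n,\qquad v_n=B(L)\xi_n,\qquad X_n=(\xi_n,\dots,\xi_{n-s+1})'.
$$
Then $v_n$ is a linear function of $X_{n-1}$, and $\bar\phi(L)\xi_n\cdot\bar\psi(L)\xi_n=w_n^2-v_n^2$. Call the time $n$ *strict* if $|w_n|<|v_n|$.

The inequality $|w_n|\le|v_n|$ means that $w_n=u_nv_n$ for some *control* $u_n\in[-1,1]$. Equivalently,
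$$
X_n=M(u_n)X_{n-1},\qquad M(u)=\tfrac{1-u}2\Phi+\tfrac{1+u}2\Psi .\tag{A.1}
$$
This reformulation is standard in the theory of absolute stability [20]. By convexity, any product of $n$ matrices $M(u_i)$ has norm at most $\Pi_n$.

We use two known facts. The first is
$$
\theta^n\le\Pi_n\le C(n+1)^{s-1}\theta^n,\tag{A.2}
$$
for which see [10]. The second is a consequence of the Berger–Wang theorem [4]: if $\theta>1$, some finite product of $\Phi$ and $\Psi$ has spectral radius greater than 1.

Write $B/A=\sum_{j\ge1}\beta_jz^j$, $J=\{j:\beta_j\ne0\}$ and $D=\gcd J$. If $D>1$, coprimality shows that $A$ and $B$ are polynomials in $z^D$. Then (A.1) splits into $D$ interleaved copies of a recursion with joint spectral radius $\theta^D$, for which the corresponding greatest common divisor is 1. A sequence $\tilde\xi$ for that recursion gives the sequence $\xi_n=\tilde\xi_{\lceil n/D\rceil}$ for the original one. The constructions in Lemmas A.2 and A.3 therefore need only be carried out for $D=1$.

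**Lemma A.1.** *Let $D=1$. There is $N\ge s$ such that the following hold for every $X_0\ne0$. For any controls, one of $v_1,\dots,v_s$ is nonzero. For each $n\ge N$, $v_n$ is a nonzero polynomial in $u_1,\dots,u_{n-1}$.*

*Proof.* Write $v_n=\ell X_{n-1}$. If $v_1=\dots=v_s=0$, then $\ell M(0)^jX_0=0$ for $j<s$, and hence for all $j$. So $\ell$ annihilates an eigenvector $(\lambda^{s-1},\dots,\lambda,1)'$ of $M(0)$. If $\lambda\ne0$, then $1/\lambda$ is a common zero of $A$ and $B$. If $\lambda=0$, both have degree less than $s$. Neither is possible.

Let $v_n^0$ be the value of $v_n$ when all controls vanish. Solving $A(L)\xi_n=u_nv_n$ gives
$$
v_n=v_n^0+\sum_{i=1}^{n-1}\beta_{n-i}u_iv_i .
$$
For $n_1<\dots<n_j<n$, the coefficient of $u_{n_1}\cdots u_{n_j}$ in $v_n$ is thus $v^0_{n_1}\beta_{n_2-n_1}\cdots\beta_{n-n_j}$. Some $n_1\le s$ has $v_{n_1}^0\ne0$, and every large integer is a sum of elements of $J$. This proves the second assertion. ∎

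**Lemma A.2.** *For every $k\ge2$ there is a sequence $(\xi_n)_{1-s\le n\le k}$ with $|\xi_n|\le\theta^n$, such that $|v_n|-|w_n|\ge k^{-C}\theta^n$ for $1\le n\le k$.*

*Proof.* Let $T=k+N$. By (A.2), there are a unit vector $X_0$ and controls $u_n^*\in\{-1,1\}$ for which $\|X_T\|\ge\theta^T$. Replace these controls by
$$
u_n=u_n^*(1-\epsilon-\epsilon V_n),\qquad\epsilon=cT^{1-2s},
$$
where the $V_n$ are independent and uniform on $[0,1]$.

Changing the factors one at a time and using (A.2), we see that $X_T$ moves by at most $C\epsilon T^{2s-1}\theta^T$. For small $c$ this is at most $\theta^T/2$. Since $\|X_T\|\le\Pi_{T-n}\|X_n\|$, it follows that
$$
cT^{1-s}\theta^n\le\|X_n\|\le CT^{s-1}\theta^n,\qquad0\le n\le T .
$$

Given $V_1,\dots,V_n$, the variable $v_{n+N}$ is a polynomial of degree less than $N$ in the next $N-1$ controls. By Lemma A.1 and compactness of the unit sphere, one of its coefficients has modulus at least $c\|X_n\|$. As a polynomial in the $V_i$, its supremum norm on the unit cube is therefore at least $c\epsilon^N\|X_n\|$.

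A nonzero polynomial $Q$ of degree at most $N$ on a fixed cube satisfies $\operatorname{Leb}\{|Q|\le\delta\sup|Q|\}\le C\delta^{1/N}$; see [5]. Take $\delta=(2Ck)^{-N}$ and sum over $n$. With probability at least $1/2$, we obtain $|v_{n+N}|\ge k^{-C}\theta^n$ for all $1\le n\le k$.

Fix such a realization. Since $|v_n|-|w_n|\ge\epsilon|v_n|$, it remains only to shift time by $N$ and divide the sequence by a power of $k$. ∎

**Lemma A.3.** *Suppose that $M(u_0)$ has spectral radius less than 1 for some $u_0\in[-1,1]$. There is a periodic sequence for which every time is strict if and only if $\theta>1$.*

*Proof.* If $\xi$ is such a sequence, every time remains strict for $(1+\epsilon)^n\xi_n$ when $\epsilon$ is small. By (A.1), $\theta\ge1+\epsilon$. Conversely, suppose that $\theta>1$.

*Step 1: a recurrent trajectory.* By the Berger–Wang theorem and continuity, some product with controls in $(-1,1)$ has spectral radius greater than 1. Some such product of the same length has spectral radius less than 1. Hence one has an eigenvalue of modulus 1.

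Repeat its controls periodically, and start from a nonzero real part $X_0$ of a corresponding eigenvector. Then $X_n$ returns arbitrarily close to $X_0$ at arbitrarily late times. In particular, no $X_n$ vanishes.

*Step 2: a long run of strict times.* Call a sequence *admissible* if each $n\ge1$ is either strict or has $v_n=w_n=0$. These are exactly the trajectories of (A.1) with controls in $(-1,1)$.

Fix a large $T$. Among the admissible sequences that agree with the sequence of Step 1 outside $[1,T]$, choose one, $\xi$, whose set $S$ of strict times is maximal. This is possible because these sets differ only within $[1,T+s]$. The states of $\xi$ are nonzero, since its late states are. By Lemma A.1, any $s$ consecutive positive times meet $S$.

Choose a finite set $J_0\subset J$ with greatest common divisor 1, and let $j_0=\max J_0$. Call $n\in S\cap[1,T]$ *defective* if $n+j\notin S$ for some $j\in J_0$. We claim that at most $s(j_0+1)$ times are defective.

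Otherwise there are defective times $n_0<\dots<n_s$ whose gaps exceed $j_0$. Since $\deg A\le s$, some nonzero polynomial $R=\sum_{i=0}^sc_iz^{n_i}$ is divisible by $A$. Let $\xi'$ be the coefficient sequence of $R/A$, which is supported in $[1,T]$. Then $A(L)\xi'$ is supported in $S$, so $\xi+\epsilon\xi'$ is admissible for small $\epsilon>0$ and is strict on $S$.

Let $i$ be the first index with $c_i\ne0$, and choose $j\in J_0$ with $n_i+j\notin S$. At that time $B(L)\xi'$ equals $c_i\beta_j\ne0$. So $n_i+j$ is a new strict time, which contradicts maximality and proves the claim.

For large $T$, the interval $[1,T]$ therefore contains a long subinterval with no defective time. One of its first $s$ points, say $n$, lies in $S$. So does every point of the subinterval that is $n$ plus a sum of elements of $J_0$. Hence $S$ contains $N$ consecutive times $t+1,\dots,t+N$.

*Step 3: closing the trajectory.* Let $u_n$ be the controls of $\xi$, and choose $n^*>T+s$ with $X_{n^*}$ very close to $X_0$. Starting from $X_t$, apply
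$$
u_{t+1},\dots,u_{n^*},u_1,\dots,u_t .
$$
The final state $X'$ can be made as close to $X_t$ as we wish. The first $N$ steps are strict, with margins $|v_n|-|w_n|$ that do not depend on $n^*$.

By Lemma A.1, an arbitrarily small perturbation of these controls makes all later values of $v$ nonzero. All steps are then strict. Now repeat the resulting finite sequence periodically. This replaces its initial state by its final state, which affects only the first $s$ steps, and only by $O(\|X'-X_t\|)$. Those steps remain strict. ∎

### A.3. Proof of Theorem 2.2

If (2.3) fails, the affine functions $\mu_1-r+\phi(1)x$ and $\mu_2-r+\psi(1)x$ are linearly independent. Their product is negative for some $x$, which gives a constant separating cycle.

If (2.4) fails, put $\zeta=e^{2\pi i/d}$. The polynomial $\phi(z)\psi(\zeta z)-\phi(\zeta z)\psi(z)$ is not identically zero, so it is nonzero at some root of unity $z_0$. For any complex $\omega$, we can then choose $c_1,c_2$ so that $x_n=\operatorname{Re}\{c_1z_0^{-n}+c_2(\zeta z_0)^{-n}\}$ satisfies
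$$
\phi(L)x_n=-\psi(L)x_n=\operatorname{Re}(\omega z_0^{-n}),\qquad n\in d\mathbb Z .
$$
If $\omega$ has generic argument and large modulus, $x$ is a separating cycle. In both cases Theorem 2.1 applies.

Now assume (2.3) and (2.4). The hypothesis of the theorem implies that $\kappa$ has no zero in $|z|\le1$ and that Lemma A.3 applies. It also gives $(\phi(1),\psi(1))\ne(0,0)$, so by (2.3) there is $x^*$ with
$$
\mu_1+\phi(1)x^*=\mu_2+\psi(1)x^*=r .
$$
Put $\eta_n=\kappa(L)(e_n-x^*)$ and $\xi_n=\eta_{nd}$. Then $b_{nd}-r=\bar\phi(L)\xi_n$ and $a_{nd}-r=\bar\psi(L)\xi_n$. Thus $p_k$ is the probability that the times $1,\dots,k$ are strict for $\xi$.

The filter $\kappa(L)$ is a bijection on periodic sequences. By Lemma A.3, a separating cycle exists if and only if $\theta>1$. Theorem 2.1 now gives the rest of (i) and the upper bound in (ii).

If the times $1,\dots,k$ are strict, then $|\xi_n|\le\Pi_n\|X_0\|$ for $1\le n\le k$. The vector $X_0$ is $\mathcal F_0$-measurable, and the conditional density of $\xi_n$ given $\mathcal F_{nd-1}$ is at most $\|g\|_\infty$. Successive conditioning and (A.2) give
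$$
p_k\le\mathbb E\|X_0\|^k\prod_{n=1}^k2\|g\|_\infty\Pi_n\le\theta^{k^2/2}e^{Ck\log k}.\tag{A.3}
$$
This is the upper bound in (iii). Note that it does not use coprimality.

Finally, let $\theta\le1$, and let $\xi^\circ$ be the sequence of Lemma A.2. Put $n_0=(1-s)d$ and consider the event on which

- $|\eta_{nd}-\xi_n^\circ|\le ck^{-C}\theta^n$ for $1-s\le n\le k$;
- $|\eta_n|\le1$ for the remaining $n\in[n_0,kd]$;
- $|e_n-x^*|\le1$ for $n_0-\deg\kappa\le n<n_0$.

For small $c$, the times $1,\dots,k$ are strict on this event. The listed variables are obtained from the noise by a triangular affine map with unit Jacobian. Since $1/\kappa$ has summable coefficients, the $e_n$ involved lie in a compact interval that does not depend on $k$, and $g$ is bounded below there. Therefore
$$
p_k\ge c^k\prod_{n=1-s}^kck^{-C}\theta^n\ge\theta^{k^2/2}e^{-Ck\log k}.
$$
This is the lower bound in (ii) and (iii). ∎

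### A.4. Proof of Theorem 3.1

Let $y'$ be the stationary solution obtained by replacing $(e_n)_{n\le0}$ with an independent copy. It is independent of $\mathcal F_0$, and the two solutions have the same $a_n$ and $b_n$ for $n>q$.

If $W_{n-d}\cdots W_{n-ld}=0$ for each of $n=k,\dots,k+d-1$, then $y_n=y_n'$ for all $n\ge k$. Hence $\alpha(k)\le d\,p_l$. Also $\gamma_k=\mathbb E[y_0(y_k-y_k')]$ and $\mathbb P(y_k\ne y'_k)\le p_l$. Hölder's inequality gives
$$
|\gamma_k|\le\{\mathbb E|y_0(y_k-y_k')|^k\}^{1/k}\,p_l^{1-1/k}\le k^Cp_l^{1-1/k}.
$$
The last assertion follows from Theorem 2.2. ∎

### A.5. Proof of Theorem 3.2

The upper bounds follow from Theorems 2.1 and 3.1, together with (A.3) applied to the unreduced pair $\phi,\psi$. For the lower bounds, changing the signs of $y$ and $e$ if necessary, we may assume that $|\phi_q|\ge|\psi_q|$. Then $\phi_q\ne0$.

*Step 1: the operator.* Put $\mathbf e_n=(e_n,\dots,e_{n-q+1})$. The sequence $Z_n=(\mathbf e_n,I_n)$ is a Markov chain, whose transition operator we denote by $P$. For $x\in\mathbb R^q$, let $x'=(x_1,\dots,x_{q-1})$ and
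$$
S_1(x)=r-\mu_1-\sum_i\phi_ix_i,\qquad S_0(x)=r-\mu_2-\sum_i\psi_ix_i .
$$
For $0\le t\le1$, let $S_t=tS_1+(1-t)S_0$ and $T_tx=(S_t(x),x')$. Define
$$
\begin{aligned}
Kf(x)&=\mathbb E[W_1f(\mathbf e_1)\mid\mathbf e_0=x]=\int_{S_0(x)}^{S_1(x)}f(u,x')g(u)\,du\\
&=(S_1-S_0)(x)\int_0^1g(S_t(x))f(T_tx)\,dt .
\end{aligned}\tag{A.4}
$$
Write $\nabla F=F(\cdot,1)-F(\cdot,0)$. From $I_1=U_1+W_1I_0$ we get $\nabla PF=K\nabla F$.

*Step 2: comparison with $\alpha(k)$.* There is a ball $O\subset\mathbb R^q$ such that
$$
\mathbb P(\mathbf e_0\in dx,\ I_0=i)\ge c\,dx\quad\text{on }O,\qquad i=0,1 .
$$
To see this, fix $e_{-2},\dots,e_{-q-1}$ and take $e_{-1}$ so negative that $a_{-1},b_{-1}<r$. Then choose $e_0$ so that $b_0=r$. Near this point $y_0=b_0$, and a small change in $e_{-q}$, which is not a coordinate of $\mathbf e_0$, puts $y_0$ on either side of $r$.

The inverse recursion $e_n=y_n-r+S_{I_{n-1}}(\mathbf e_{n-1})$ is contracting, by the hypothesis on the companion matrices. So $Z_0$ is almost surely a function of $y_0,y_{-1},\dots$.

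Let $E$ be an event determined by $(I_0,y_1,\dots,y_q)$. Let $F(x,i)$ be its probability when the chain starts from $(x,i)$, and put $f=\nabla F$. Applying the definition of $\alpha(k)$ to the shift of $E$ by $k$ steps gives
$$
\alpha(k)\ge\tfrac12\,\mathbb E|P^kF(Z_0)-\mathbb P(E)|\ge c\int_O|K^kf|.\tag{A.5}
$$

*Step 3: holomorphic functions.* There is a norm on $\mathbb C^q$ in which both companion matrices are strict contractions [21]. Let $\Omega$ be an open ball about 0 in this norm. We take it so large that it contains $\bar O$ and that all the $T_t$ map it into one compact set $\Omega'\subset\Omega$.

Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $\Omega$. Since $g$ is entire, the last expression in (A.4) defines a bounded operator on $\mathcal H$, and $\|Kh\|\le C\sup_{\Omega'}|h|$.

A real ball is not pluripolar. The two-constants theorem [11], applied on a slightly smaller ball than $\Omega$, therefore gives $\nu_0\in(0,1)$ such that
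$$
\sup_{\Omega'}|h|\le C\big(\sup_O|h|\big)^{\nu_0}\|h\|^{1-\nu_0},\qquad h\in\mathcal H .
$$
Moreover $h$ is Lipschitz on $O$ with constant $C\|h\|$, so $(\sup_O|h|)^{q+1}\le C\|h\|^q\int_O|h|$. Take $h=K^kf$ and $\nu=\nu_0/(q+1)$. For any fixed $f$ as in Step 2 that extends to an element of $\mathcal H$, (A.5) yields
$$
\|K^{k+1}f\|\le C^k\alpha(k)^\nu .\tag{A.6}
$$

*Step 4: proof of (i).* We use Ruelle's trace formula [22, 3]. If $T$ maps $\Omega$ holomorphically into a compact subset and $\omega$ is bounded and holomorphic, then $h\mapsto\omega\cdot h\circ T$ is of trace class on $\mathcal H$. Its trace is $\omega(z)/\det(\mathrm{Id}-T'(z))$, where $z$ is the fixed point of $T$. In (A.4) the trace norms are bounded uniformly in $t$, because all the operators factor through restriction to one smaller ball.

Put $\chi_t=t\phi(1)+(1-t)\psi(1)$, so that $\chi_t=\det(\mathrm{Id}-T_t')>0$. The fixed point of $T_t$ is $(x_t,\dots,x_t)$, where
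$$
x_t=\frac{r-t\mu_1-(1-t)\mu_2}{\chi_t}.
$$
Differentiating the fixed-point equation gives $\chi_t\,dx_t/dt=(S_1-S_0)(x_t,\dots,x_t)$. Hence $\operatorname{tr}K=\int_0^1g(x_t)\,(dx_t/dt)\,dt$, which is (3.1).

If (2.3) fails, the trace is nonzero. By Lidskii's theorem it is the sum of the eigenvalues. So there are $\lambda\ne0$ and a nonzero bounded functional $\Lambda$ on $\mathcal H$ with $\Lambda K=\lambda\Lambda$.

Consider the events $E=\{I_0=1,\ (y_1,\dots,y_q)\in R\}$, where $R$ is a bounded box in $(-\infty,r)^q$. On such an event the first regime operates at times $1,\dots,q$. Therefore
$$
f(x)=\int_R\varphi(y-Hx)\,dy,
$$
where $\varphi$ is a nondegenerate Gaussian density and $H=(\phi_{i+j-1})_{i,j\le q}$, with $\phi_i=0$ for $i>q$. The matrix $H$ is nonsingular because $\phi_q\neq0$.

Suppose that $\Lambda f=0$ for every $R$. Then $\Lambda$ annihilates $x\mapsto\varphi(y-Hx)$ for all $y$ in an open set. Differentiating in $y$, we find that it annihilates every polynomial multiple of one such function. These multiples are dense in $\mathcal H$, since polynomials are dense and the function is entire and has no zeros. This contradicts $\Lambda\ne0$.

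So $\Lambda f\ne0$ for some $R$. Then $\|K^{k+1}f\|\ge c|\lambda|^k$, and (A.6) gives $\alpha(k)\ge c^k$.

*Step 5: proof of (ii).* Take $E=\{I_0=1\}$, so that $f=1$. By (2.3), the maps $T_t$ have a common fixed point $(x^*,\dots,x^*)\in\Omega$. Move the origin there, so that $S_0$ and $S_1$ become linear. The Taylor term of degree $k$ of $K^k1$ is then $g(x^*)^kK_0^k1$, where
$$
K_0h(x)=\int_{S_0(x)}^{S_1(x)}h(u,x')\,du .
$$

Put $\tau=\psi_q/\phi_q\in(-1,1)$. The form $S_0-\tau S_1$ does not involve $x_q$, so $S_0-\ell=\tau(S_1-\ell)$ for some linear form $\ell=\ell(x')$. If $h(u,x')=\sum_{i\ge1}(u-\ell)^{i-1}h_i(x')$, then
$$
K_0h=\sum_{i\ge1}\frac{1-\tau^i}{i}(S_1-\ell)^ih_i(x').
$$
Both $(u-\ell,x')$ and $(S_1-\ell,x')$ are systems of linear coordinates. A fixed linear change of coordinates alters the sum of the absolute coefficients of a form of degree $j$ by a factor of at most $C^j$. Since $1-\tau^i\ge1-|\tau|$, this sum for $K_0^k1$ is at least $\prod_{j\le k}C^{-j}$.

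Cauchy's estimates now give $\|K^k1\|\ge e^{-Ck^2}$, and (A.6) gives $\alpha(k)\ge e^{-Ck^2}$. ∎

### A.6. Proof of Theorem 3.3

We may assume that $|\phi|\ge|\psi|$. Put $z_n=e_{n+1}-y_{n+1}$. Then $z_n=-\phi e_n$ if $e_n\le z_{n-1}$, and $z_n=-\psi e_n$ otherwise. Define
$$
H_1(z)=z,\qquad h_j(t)=H_j(-\phi t)-H_j(-\psi t),\qquad H_{j+1}(z)=\int_0^zh_j(t)g(t)\,dt .\tag{A.7}
$$
Then $\mathbb E[H_j(z_{n+1})\mid\mathcal F_n]-H_{j+1}(z_n)$ is a constant. Since $y_k=e_k-z_{k-1}$,
$$
\gamma_k=-\operatorname{Cov}(y_0,H_k(z_0)),\qquad k\ge1.\tag{A.8}
$$
By induction, $H_j$ and $h_j$ are even for even $j$ and odd for odd $j$. Moreover, on $(0,\infty)$ the function $H_j$ is monotone and $h_j$ does not change sign.

Let $k$ be even. By symmetry of $g$,
$$
\mathbb E[e_0H_k(z_0)\mid z_{-1}=z]=\int_{-\infty}^zt\,h_k(t)g(t)\,dt=-\int_{|z|}^\infty t\,h_k(t)g(t)\,dt .
$$
Substituting $y_0=e_0-z_{-1}$ in (A.8), we obtain
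$$
\gamma_k=\mathbb E\int_{|z_0|}^\infty t\,h_k(t)g(t)\,dt+\operatorname{Cov}(z_0,H_{k+1}(z_0)).\tag{A.9}
$$
The derivative $H_{k+1}'=h_kg$ has one sign on the whole line. Hence both terms in (A.9) have the sign of $h_k$, and they cannot cancel.

If $|\phi|=|\psi|$, then $h_2=0$, and (A.8) and (A.9) give $\gamma_k=0$ for $k\ge2$. From now on let $\vartheta<\theta$. For $t>0$ we have $|h_1(t)|=|\phi-\psi|t$ and
$$
|h_j(t)|\ge\int_{\vartheta t}^{\theta t}|h_{j-1}(u)|g(u)\,du,\qquad j\ge2 .
$$
If $\phi\psi<0$ and $j$ is odd, the lower limit may be replaced by 0. Also $\mathbb P(|z_0|<t)\ge\mathbb P(\theta|e_0|<t)\ge ct$ for $0<t<1$. Keeping only the first term of (A.9), we find that for even $k$
$$
|\gamma_k|\ge c^k\int_{R_k}t_1^2t_k\,dt_1\cdots dt_k>0,\tag{A.10}
$$
where $R_k=\{t\in(0,1)^k:\vartheta<t_{i+1}/t_i<\theta\text{ for all }i<k\}$. If $\phi\psi<0$, the lower restriction on $t_{i+1}/t_i$ may be dropped for even $i$.

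*Case (i).* If $\vartheta<1<\theta$, restrict all $t_i$ to a small interval about $1/2$. Otherwise $\phi\psi<0$ and $1\le\vartheta<\theta$. Then take $t_i$ near $1/2$ for even $i$ and near $1/(\theta+\vartheta)$ for odd $i$. Either way, (A.10) gives $|\gamma_k|\ge c^k$. The upper bound follows from Theorems 2.1 and 3.1.

*Case (ii).* The set $R_k$ contains all decreasing sequences, or all increasing sequences, in a fixed short interval. So $|\gamma_k|\ge c^k/k!$. Conversely, $W_n\ne0$ requires $-e_n/e_{n-1}$ to lie between $\phi$ and $\psi$. The event in (2.2) thus forces one particular ordering of $|e_0|,\dots,|e_k|$. Hence $p_k\le1/(k+1)!$, and Theorem 3.1 applies.

*Case (iii).* If $\theta<1$, take $t_1\in(1/2,1)$ and $t_{i+1}/t_i\in(\theta-\epsilon/k,\theta)$ for a small fixed $\epsilon$. Then $t_i\ge c\theta^i$, and (A.10) gives $|\gamma_k|\ge\theta^{k^2/2}e^{-Ck\log k}$. The upper bound is Theorem 3.1.

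If $\vartheta>1$ and $\phi\psi>0$, reverse the order of the $t_i$ for the lower bound. For the upper bound, reversing $e_0,\dots,e_k$ shows that $p_k$ is unchanged when $(\phi,\psi)$ is replaced by $(1/\phi,1/\psi)$. Theorems 2.2 and 3.1 then apply. ∎

### A.7. Proof of Theorem 3.4

Put $\tau=\psi/\phi$ and
$$
c_k=\frac{(2\pi)^{-(k-1)/2}(-\phi)^{k(k-1)/2}}{k!}\prod_{j=1}^{k-1}(1-\tau^j).
$$
For an even continuous function $f$,
$$
\int_{-\psi t}^{-\phi t}u^{j-1}f(u)\,du=\frac{(-\phi t)^j(1-\tau^j)}{j}\,\mathbb Ef(\theta V_jt),
$$
where $V_j$ has the probability density
$$
\frac{jv^{j-1}\{1-(\operatorname{sgn}\tau)^j\mathbf 1(v<|\tau|)\}}{1-\tau^j},\qquad0<v<1 .
$$
Let $Y_1,\dots,Y_{k-1}$ be independent, where $Y_1$ has density $kv^{k-1}$ on $(0,1)$ and $Y_i$ is distributed as $V_{k+1-i}$ for $i\ge2$. Iterating (A.7) with the identity above gives
$$
H_k(-\phi t)=c_k(-\phi t)^k\,\mathbb E\,e^{-t^2(\Theta-1)/2},\qquad\Theta=\sum_{n=0}^{k-1}\theta^{2n}(Y_1\cdots Y_n)^2 .
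$$
Here $1\le\Theta\le1/(1-\theta^2)$. The same formula holds for $H_k(-\psi t)$, with $(-\psi t)^k$ in place of $(-\phi t)^k$ and $\Theta'=1+\tau^2(\Theta-1)$ in place of $\Theta$.

Conditioning on $e_0=t$ in (A.8), we get
$$
\gamma_k=\int\{m_1(t)H_k(-\phi t)+m_2(t)H_k(-\psi t)\}g(t)\,dt,
$$
where $m_1(t)=-\mathbb E[(t-z_{-1}-\mathbb Ey_0)\mathbf 1(t\le z_{-1})]$, and $m_2$ is defined with the complementary indicator. Since $\mathbb E|z_{-1}|<\infty$, we have $m_1(t)=\max(-t,0)+O(1)$ and $|m_2(t)|\le|t|+C$.

The term $\max(-t,0)$ contributes
$$
c_k\phi^k(2\pi)^{-1/2}2^{k/2}\,\Gamma(k/2+1)\,\mathbb E\,\Theta^{-(k+2)/2}.\tag{A.11}
$$
Because $\Theta$ is bounded, the $O(1)$ term contributes a relative error $O(k^{-1/2})$. The $m_2$ term contributes an exponentially small relative error, because $\tau^2\Theta/\Theta'$ is bounded by a constant less than 1.

By the duplication formula for $\Gamma$, the theorem follows from (A.11) once we show that
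$$
\mathbb E\{(1-\theta^2)\Theta\}^{-(k+2)/2}\to\prod_{i=1}^\infty(1-\theta^{2i})^{-1}.\tag{A.12}
$$

For the lower bound, fix $i_0$. Replacing $Y_i$ by 1 for $i>i_0$ and extending the sum to infinity only increases $\Theta$. The variables $-k\log Y_i$, $i\le i_0$, converge in law to independent standard exponential variables $\mathcal E_i$. By a first-order expansion and Fatou's lemma, the lower limit in (A.12) is at least
$$
\mathbb E\exp\Big(\sum_{i\le i_0}\theta^{2i}\mathcal E_i\Big)=\prod_{i\le i_0}(1-\theta^{2i})^{-1}.
$$
Now let $i_0\to\infty$.

For the upper bound, the weighted arithmetic–geometric mean inequality gives
$$
(1-\theta^2)\Theta\ge(1-\theta^{2k})\prod_{i=1}^{k-1}Y_i^{2\theta^{2i}}.
$$
The expectation in (A.12) is therefore at most $(1+o(1))\prod_i\mathbb EY_i^{-(k+2)\theta^{2i}}$. For fixed $i$, the $i$th factor tends to $(1-\theta^{2i})^{-1}$.

With $j=k+1-i$, the density of $Y_i$ is at most $Cjv^{j-1}$. For large $k$ we also have $(k+2)\theta^{2i}/j\le\min\{\theta,(i+2)\theta^{2i}\}$ for all $1\le i<k$. So the $i$th factor lies between 1 and $1+C(i+2)\theta^{2i}$. Dominated convergence proves (A.12). ∎
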